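# Exact optimization and separation with $O(n\log(nT))$ oracle calls for polytopes of height $T$

Claude

*Autonomous unpublished manuscript*

Grötschel, Lovász and Schrijver proved that optimization and separation are polynomially equivalent. We sharpen the exact form of their theorem. Let $P\subseteq\mathbf R^n$ be a full-dimensional polytope with a known interior point, and suppose that this point, the vertices and the facets can all be written with integers of absolute value at most $T$. Then $O(n\log(nT))$ calls of a weak separation oracle suffice to maximize any rational objective exactly, and as many calls of a weak optimization oracle suffice to separate any rational point exactly. These reductions are randomized, and they need only accuracy inverse polynomial in $nT$. With exact oracles (for separation, one whose inequalities have integer coefficients at most $T$), the same number of calls deterministically gives an optimum dual solution, or a decomposition of a point into vertices. All reductions run in polynomial time. For $T$ polynomial in $n$ they make $O(n\log n)$ calls, where earlier polynomial reductions made nearly $n^2$ or more.

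## 0. Introduction

Many combinatorial problems ask for the maximum of a linear function $c^Tx$ over a polytope $P\subseteq\mathbf R^n$ whose vertices and facets are too numerous to list. Grötschel, Lovász and Schrijver [1981, Theorem 3.1] showed that this task is polynomially equivalent to separating a given point from $P$. Their theorem is stated for convex bodies and approximate ("weak") solutions. For rational polytopes they deduced exact solutions, convex decompositions and optimum dual solutions (Theorems 3.8–3.10). Most applications use this exact form.

How often must one problem be solved in order to solve the other? For the weak problems the answer is known up to logarithmic factors; see Vaidya [1996], Lee, Sidford and Vempala [2018], and Vempala [2026]. For the exact problems a gap of about a factor $n$ has remained.

Rounding an approximate optimum costs about $n$ calls for each binary digit of $c$. Frank and Tardos [1987] removed the dependence on $c$ by Diophantine approximation. The best polynomial-time bound we know is due to Jiang [2022]. It is $O(n^2\log\log n/\log n+n\log T)$ calls when the vertices are integral and bounded by $T$. He reaches $O(n\log(nT))$ calls only in exponential time. Jiang, Lee, Song and Zhang [2024] give a faster algorithm with slightly more calls.

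Dadush, Végh and Zambelli [2026] find primal and dual solutions with $O(n^2\log(n/\delta))$ calls, where $\delta$ measures how close independent constraints come to being dependent. For integer coefficients at most $T$ this gives $O(n^3\log(nT))$. For the special problem of submodular minimization, Ene and Nguyen [2026] recently obtained a method with $O(n\log n)$ cutting planes.

We prove the bound $O(n\log(nT))$ in polynomial time, for both directions of the equivalence and for the certificates. Here $T$ bounds the integers in the vertices and in the facets. The bound does not depend on $c$ or on the point to be separated.

Subdeterminants and $\delta$ do not enter either, and this matters. The polymatroid
$$x\ge0,\qquad x(U)\le n+(n-1)+\dots+(n-|U|+1)\quad(U\ne\emptyset)$$
has $T\le n^2$. But every nonzero 0–1 vector is one of its facet normals, so $\log(1/\delta)=\Omega(n\log n)$ by Alon and Vũ [1997].

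We also weaken the hypothesis. To find an exact optimum, the oracle may return arbitrary approximately separating hyperplanes, and its accuracy need only be inverse polynomial in $nT$.

The results have limits. Jiang needs no assumption on the facets, no full dimension and no interior point, and his bound remains better when the facet coefficients have about $n$ or more digits. We make no attempt to reduce the number of arithmetic operations.

Several ingredients are borrowed. The cutting plane method is that of Tarasov, Khachiyan and Erlikh [1988]. Fixing inequalities that must be tight goes back to Tardos [1986] and is used by Dadush, Végh and Zambelli. Keeping the search region when the dimension drops is an idea of Jiang. Ene and Nguyen use it too, together with a distinction between thin and wide directions. The new points are these:

- All cuts can be relaxed so as to keep a ball of inverse polynomial radius about the optimum.
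- The scales at which the dimension drops determine the volume of the truncated tangent cone up to a factor $(nT)^{O(n)}$. This yields the certificates.
- With a weak oracle, an exact facet has to be computed only once for each dimension.

Chapter 1 states the results and Chapter 2 describes the search. Chapter 3 finds an optimum vertex, and Chapter 4 the certificates. Chapter 5 treats weak oracles. Chapter 6 contains applications and a lower bound.

## 1. Formulation of the problems and the results

Let $n\ge2$. We write $S(x,r)$ for the euclidean ball and $d(x,P)$ for euclidean distance.

A point has *height at most $T$* if it equals $p/q$, where $p\in\mathbf Z^n$, $q\in\mathbf Z$, $|p_i|\le T$ and $1\le q\le T$. An inequality $a^Tx\le b$ has *height at most $T$* if $a\ne0$ and $b$ are integral with entries at most $T$ in absolute value.

A *polytope of height $T$* is a full-dimensional polytope $P\subseteq\mathbf R^n$ together with an interior point $a_0$, such that $a_0$, all vertices, and suitable inequalities for all facets have height at most $T$. An algorithm is given $n$, $T$, $a_0$ and one of the following oracles, whose answers have polynomial length.

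- *Weak separation.* Given $y$ and $\varepsilon>0$, it asserts $d(y,P)\le\varepsilon$, or returns $g$ with $\|g\|\ge1$ and $g^Tx\le g^Ty+\varepsilon$ on $P$.
- *Weak optimization.* Given $c$ and $\varepsilon>0$, it returns $y$ with $d(y,P)\le\varepsilon$ and $c^Tx\le c^Ty+\varepsilon$ on $P$.
- *Polyhedral separation.* Given $y$, it asserts $y\in P$, or returns an inequality of height at most $T$ that is valid for $P$ and violated by $y$.
- *Strong optimization.* Given $c$, it returns a maximizer of $c^Tx$ over $P$.

**(1.1) Theorem.** *Let $P$ be a polytope of height $T$. Each of the following tasks can be performed by a randomized algorithm with $O(n\log(nT))$ oracle calls and error probability at most $1/(100n)$.*

*(i) Given $c\in\mathbf Q^n$ and a weak separation oracle, find a vertex of $P$ maximizing $c^Tx$.*

*(ii) Given $y\in\mathbf Q^n$ and a weak optimization oracle, decide whether $y\in P$, and if not, find a facet inequality violated by $y$.*

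*All calls have $\varepsilon\ge(nT)^{-O(1)}$, and each number in a query has $O(\log(nT))$ digits. The running time is polynomial in $n$, $\log T$ and the length of $c$ or $y$.*

**(1.2) Theorem.** *Let $P$ be a polytope of height $T$. Each of the following tasks can be performed deterministically, in polynomial time, with $O(n\log(nT))$ oracle calls.*

*(i) Given $c\in\mathbf Q^n$ and a polyhedral separation oracle, find an optimum vertex $x^*$, inequalities $a_i^Tx\le b_i$ $(i=1,\dots,n)$ returned by the oracle, and $\lambda_i\ge0$, with $\sum\lambda_ia_i=c$ and $\sum\lambda_ib_i=c^Tx^*$.*

*(ii) Given $y\in\mathbf Q^n$ and a strong optimization oracle, find a facet inequality violated by $y$, or write $y$ as a convex combination of at most $n+1$ vertices.*

We make two normalizations. First, translation by $-a_0$ raises heights to at most $(n+1)T^2$, so we may assume $a_0=0$. Then the polar $P^*$ also has height $T$, since vertices $p/q$ correspond to facets $p^Tx\le q$. Let $N$ be the least power of 2 with $N\ge100nT$. Then

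$$S(0,100/N)\subseteq P\subseteq S(0,N/100). \tag{1}$$

A valid inequality $a^Tx\le b$ of height at most $T$ has $b\ge1$ and $\|a\|\le N/100$. It also has the *gap property*: its slack at a vertex is either $0$ or at least $1/T$.

Second, we perturb the objective lexicographically, as Grötschel, Lovász and Schrijver do. Scale $c$ to be integral, and put $c'=c+(M^{-1},\dots,M^{-n})^T$ with $M=N^{n+1}$. For each nonzero integral $y$ with entries at most $N^n$ in absolute value,

$$c'^Ty\ne0,\qquad\text{and } c'^Ty \text{ has the sign of } c^Ty \text{ whenever } c^Ty\ne0. \tag{2}$$

Indeed, the perturbation contributes less than 1 in absolute value, and its first nonzero term outweighs the later ones. Apply (2) to differences of vertices with denominators cleared, and to vectors given by Cramer's rule. This shows:

- $c'$ has a unique maximizer $x^*$ on $P$, and $x^*$ maximizes $c$.
- $c'$ is not constant on any affine subspace of positive dimension defined by equations of height at most $T$.
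- If $c'$ lies in the cone of $n$ independent normals of inequalities of height at most $T$, then so does $c$.

So it suffices to treat $c'$, which we call $c$ from now on. We fix

$$\theta=N^{-10},\quad \omega=N^{-11},\quad \eta=N^{-15},\quad \kappa=N^{-16},\quad \rho=N^{-17}.$$

## 2. Inscribed ellipsoids and restrictions

Let $Q$ be a polytope of full dimension $d$ in an affine subspace $A$. Let $\mu(Q)$ be the largest product of the semi-axes of an ellipsoid contained in $Q$, with $\mu(Q)=1$ if $d=0$. Call an ellipsoid $E\subseteq Q$ *good* if its product of semi-axes is at least $e^{-1/1000}\mu(Q)$. If $Q$ is given by rational inequalities, a good ellipsoid with rational data can be found in polynomial time (Khachiyan and Todd [1993]).

When $E$ is fixed, $z$ denotes its centre, and
$$w(g)=\max\{g^T(x-z)\mid x\in E\}.$$

The next three lemmas are a form of the method of inscribed ellipsoids. We include proofs because we need shallow cuts and changes of dimension.

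**(2.1) Lemma.** *Suppose that the largest ellipsoid in $Q\subseteq\mathbf R^d$ is $S(0,1)$. Let $z+B\,S(0,1)$ be good, with $B$ symmetric and positive definite. Then $\|z\|\le0.06$ and $\|B-I\|\le0.06$.*

**Proof.** By the theorem of John [1948], there are unit vectors $u_i$ and weights $\alpha_i>0$ such that $u_i^Tx\le1$ on $Q$, $\sum\alpha_iu_i=0$ and $\sum\alpha_iu_iu_i^T=I$. Put $s_i=1-u_i^Tz-u_i^TBu_i$. Then $s_i\ge0$ and $\sum\alpha_is_i=d-\operatorname{Tr}B$. If $\beta_k$ are the eigenvalues of $B$, it follows that

$$\sum_i\alpha_is_i+\sum_k(\beta_k-1-\ln\beta_k)=-\ln\det B\le0.001 .$$

All terms are nonnegative. The convex function $\beta-1-\ln\beta$ is at least $(\beta-1)^2/3$ on $[0.9,1.1]$, and exceeds $0.001$ outside this interval. So the Frobenius norm of $I-B$ is at most $\sqrt{0.003}<0.055$. Finally,

$$z=\sum_i\alpha_i(u_i^Tz)u_i=\sum_i\alpha_i\big(u_i^T(I-B)u_i\big)u_i-\sum_i\alpha_is_iu_i .$$

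By Cauchy–Schwarz, the first sum on the right has norm at most the Frobenius norm of $I-B$. The second has norm at most $0.001$. ∎

**(2.2) Lemma.** *Let $E$ be a good ellipsoid in $Q$, and let $d\ge1$.*

*(a) $Q\subseteq z+2d(E-z)$.*

*(b) If $w(g)>0$ and $\beta\le g^Tz+w(g)/2$, then no ellipsoid in $Q\cap\{x\mid g^Tx\le\beta\}$ is good for $Q$.*

*(c) If $A\cap S(x^*,\rho)\subseteq Q$ and $H$ is a hyperplane of $A$ through $x^*$, then $\mu(Q\cap H)\le(6d/\rho)\,\mu(Q)$.*

**Proof.** For (a) and (b), normalize as in Lemma (2.1). John's theorem gives $Q\subseteq S(0,d)$, and $E\supseteq S(z,0.94)$. This proves (a). Every good ellipsoid contains $S(0,0.88)$, whereas $\beta\le(0.06+0.53)\|g\|$. This proves (b).

For (c), consider the cone over the largest ellipsoid of $Q\cap H$, with apex a point of $Q$ at distance $\rho$ from $H$. It contains a possibly oblique cylinder of height $\rho/d$, whose base is that ellipsoid shrunk by the factor $1-1/d$. Hence
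$$\mu(Q)\ge(1-1/d)^{d-1}\frac{\rho}{2d}\,\mu(Q\cap H)\ge\frac{\rho}{6d}\,\mu(Q\cap H).\qquad∎$$

Our algorithms perform the following *search* for $x^*$. Start with $A=\mathbf R^n$ and $Q=[-2T,2T]^n$. While $\dim A\ge1$, compute a good ellipsoid $E$ in $Q$ and take one of two steps.

- A *cut* intersects $Q$ with a half-space that satisfies the hypothesis of Lemma (2.2)(b) and contains $A\cap S(x^*,\rho)$.
- A *restriction* intersects $A$ and $Q$ with a hyperplane $a^Tx=b$. Here $a^Tx\le b$ is valid for $P$, has height at most $T$, and is tight at $x^*$, and $a^Tx$ is not constant on $A$.

Throughout the search, $A\cap S(x^*,\rho)\subseteq Q\subseteq S(0,N/50)$. At the end $A=\{x^*\}$.

**(2.3) Lemma.** *The search ends after $O(n\log N)$ steps, and after at most $N^3$ steps.*

**Proof.** Initially $\mu(Q)\le N^n$, and always $\mu(Q)\ge\rho^n$. Each of the at most $n$ restrictions multiplies $\mu(Q)$ by at most $N^{18}$. Each cut multiplies it by at most $e^{-1/1000}$. So there are at most $36000\,n\ln N$ cuts. The second bound follows since $N\ge100n$ and $N\ge256$. ∎

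Every inequality that we add will have length bounded by one fixed polynomial in the input length. Hence the whole search runs in polynomial time.

## 3. Finding an optimum vertex

At every stage $F=P\cap A$ is a face of $P$ containing $x^*$. We need an error bound of the type introduced by Hoffman [1952].

**(3.1) Lemma.** *For $y\in A$ we have $d(y,F)\le N^3d(y,P)$.*

**Proof.** Let $s(x)$ be the sum of the slacks of the at most $n$ inequalities defining $A$. Let $y'\in P$ be nearest to $y$. Since $s(y)=0$, we have $s(y')\le nN\,d(y,P)/100$. Every vertex outside $F$ has $s\ge1/T$. So when $y'$ is written as a convex combination of vertices, those outside $F$ have total weight at most $N^2d(y,P)$. Replacing them by $x^*$ gives a point of $F$ and moves $y'$ by at most $N^3d(y,P)/50$. ∎

Let $c_A\ne0$ be the orthogonal projection of $c$ onto the direction space of $A$. The *scale* $\tau$ is the power of 2 with $\tau/2<\|c_A\|\le\tau$. It never increases during the search. Put $u=c_A/\tau$. On $A$, the functions $c^Tx$ and $\tau u^Tx$ differ by a constant.

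**(3.2) Lemma.** *Let $p\in z+\frac1{10}(E-z)$.*

*(a) Suppose that $w(u)>\omega$ and $d(p,P)\le\eta$. Let $\lambda$ be a multiple of $\omega/8$ in $[u^Tp-3\omega/8,\ u^Tp-\omega/4]$. Then $u^Tx^*\ge\lambda+\omega/5$, and $u^Tx\ge\lambda$ is a cut.*

*(b) If $w(u)\le\omega$, then $d(p+\theta u,P)>\eta$.*

**Proof.** (a) By Lemma (3.1), $u^Tx^*\ge u^Tp-N^3\eta\ge\lambda+\omega/5$. So the half-space contains $S(x^*,\rho)$. Moreover
$$\lambda\ge u^Tz-w(u)/10-3\omega/8\ge u^Tz-w(u)/2 .$$

(b) By Lemma (2.2)(a),
$$u^T(p+\theta u)-u^Tx^*\ge\theta/4-(2n+1)\omega\ge\theta/5 .$$
Since $x^*$ maximizes $u^Tx$ on $F$, we get $d(p+\theta u,F)\ge\theta/5$. Now apply Lemma (3.1). ∎

We call the cut in (a) an *objective cut*.

Suppose now that a polyhedral separation oracle is given. Put $y=z$ if $w(u)>\omega$, and $y=z+\theta u$ otherwise. Choose $y'\in A$ with $\|y'-y\|\le\eta$ such that no inequality of height at most $T$ that is nonconstant on $A$ is tight at $y'$.

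Such a point is easy to find. Take $y'=y+\sum_it^iy_i$, where the $y_i$ form an integral basis of the direction space of $A$. The slack of each inequality in question is a nonzero polynomial in $t$ with coefficients of polynomial length. So a small enough $t>0$ of polynomial length works for all of them.

Call the oracle at $y'$. There are three cases.

*Case 1: $y'\in P$.* By Lemma (3.2)(b) we have $w(u)>\omega$. Make the objective cut with $p=z$. By the choice of $y'$, a neighbourhood of $y'$ in $A$ lies in $P$. Thus

$$\dim(P\cap A)=\dim A\quad\text{whenever an objective cut is made.} \tag{1}$$

In the other two cases the oracle returns $a^Tx\le b$. This inequality holds at $x^*\in A$ and fails at $y'\in A$, so $w(a)>0$. Also $a^Tz>b-N^{-9}$, because $\|y'-z\|\le2\theta$.

*Case 2: $w(a)\le25/N$.* By Lemma (2.2)(a), every vertex of $P$ that lies in $Q$ has slack at most $N^{-9}+50n/N<1/T$. By the gap property, all these vertices, including $x^*$, satisfy $a^Tx=b$. Restrict to this hyperplane.

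*Case 3: $w(a)>25/N$.* Then $b+1/N\le a^Tz+w(a)/2$. The half-space $a^Tx\le b+1/N$ contains the ball of radius $\rho$ about every point of $P$. Use it as a cut.

Each step makes one call. So Lemma (2.3) gives the first part of Theorem (1.2)(i).

**(3.3) Lemma.** *Let $h(x)=c^Tx^*-c^Tx$. At any time, let $\tau$ be the scale of the latest objective cut, with $\tau=\infty$ before the first. Then $Q$ contains every vertex $v$ of $P$ with $h(v)\le\tau\omega/5$.*

**Proof.** This holds initially, and $\tau$ does not increase. Cases 2 and 3 remove no vertex of $P$ from $Q$. An objective cut keeps the stated vertices, since $u^Tv=u^Tx^*-h(v)/\tau\ge\lambda$. ∎

## 4. Dual solutions and convex combinations

The restrictions prove that $x^*$ is optimal only by way of the gap property. The inequalities collected so far need not support a dual solution. We shall use the scales recorded during the search to start a second, short search.

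For $j=1,\dots,n$, let $a_j^Tx\le b_j$ be the inequality used to restrict from dimension $j$ to $j-1$, and let $s_j(x)=b_j-a_j^Tx$. The $a_j$ are linearly independent.

An objective cut precedes the first restriction. Otherwise all vertices of $P$ would lie in one hyperplane, by Case 2. Let $\tau_j$ be the scale of the last objective cut before the restriction in dimension $j$, and let $A_j$ be the subspace in which that cut was made. Then $\dim A_j\ge j$.

Move the origin to $x^*$, so that $h$ and the $s_j$ are linear. Let $C$ be the cone generated by $P$. Define

$$\varphi(x)=\sum_{j=1}^n\frac{\omega\tau_j}{N^3}\,s_j(x),\qquad \Sigma=\{x\mid s_1(x),\dots,s_n(x)\ge0,\ \varphi(x)\le1\}.$$

**(4.1) Lemma.** *We have $0\le\varphi\le h$ on $C$. Moreover, there is a simplex $L\subseteq C$ on which $h\le1$ and for which $\operatorname{vol}\Sigma\le N^{17n}\operatorname{vol}L$.*

**Proof.** Let $v$ be a vertex of $P$. If $s_j(v)>0$, then $v$ is outside $Q$ after the restriction in dimension $j$. So $h(v)>\tau_j\omega/5$ by Lemma (3.3). Since $s_j(v)\le N^2/5000$, each term of $\varphi(v)$ lies between $0$ and $h(v)/n$. This proves the first assertion.

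By (1) of Chapter 3, the face $P\cap A_j$ contains $x^*$ and has dimension at least $j$. So we can successively choose vertices $v_j\in P\cap A_j$, for $j=1,\dots,n$, that are linearly independent as seen from $x^*$. They satisfy $h(v_j)\le\tau_j\|v_j\|\le\tau_jN$. Let $L$ be the convex hull of $0$ and the points $v_j/(\tau_jN)$.

The $n+1$ vertices $x^*,v_1,\dots,v_n$ had denominators at most $T$ in the original coordinates. Hence $|\det(v_1,\dots,v_n)|\ge T^{-n-1}$. Also $|\det(a_1,\dots,a_n)|\ge1$. Therefore

$$\operatorname{vol}L\ge\frac{T^{-n-1}}{n!}\prod_j\frac1{\tau_jN},\qquad \operatorname{vol}\Sigma\le\frac1{n!}\prod_j\frac{N^3}{\omega\tau_j}.$$

The scales cancel in the quotient, which is at most $T^{n+1}N^{15n}\le N^{17n}$. ∎

**Proof of Theorem (1.2).** (i) We maintain a list $\mathcal S$ of oracle inequalities that are tight at $x^*$. It begins with the $n$ inequalities $s_j\ge0$. Let $C_{\mathcal S}\supseteq C$ be the cone defined by the list, and put

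$$Q_{\mathcal S}=\{x\in C_{\mathcal S}\mid \varphi(x)\le1,\ h(x)\le\varphi(x)/2\}\subseteq\Sigma .$$

Test by linear programming whether $h\ge0$ on $C_{\mathcal S}$. Suppose not. Since $\varphi>0$ on $C_{\mathcal S}\setminus\{0\}$, there is $x_0\in C_{\mathcal S}$ with $\varphi(x_0)=1$ and $h(x_0)<0$. On $\frac12x_0+\frac14L$ we have $\frac12\le\varphi\le\frac34$ and $h\le\frac14$. Thus

$$\tfrac12x_0+\tfrac14L\subseteq Q_{\mathcal S}. \tag{1}$$

In particular $Q_{\mathcal S}$ is full-dimensional. Let $z$ be the centre of a good ellipsoid in it. Then $h(z)\le\varphi(z)/2<\varphi(z)$, so $z\notin C$ by Lemma (4.1).

Call the oracle at a positive multiple of $z$ of norm at most $N^{-2}$. This point is outside $P$. The inequality returned has slack less than $1/T$ at $x^*$, so it is tight there. Consequently it is violated by $z$. Add it to $\mathcal S$ and repeat.

By Lemma (2.2)(b), each iteration multiplies $\mu(Q_{\mathcal S})$ by at most $e^{-1/1000}$. Let $V_n$ be the volume of the unit ball. Initially $\mu(Q_{\mathcal S})\le\operatorname{vol}\Sigma/V_n$. As long as the test fails, (1) and John's theorem give $\mu(Q_{\mathcal S})\ge(4n)^{-n}\operatorname{vol}L/V_n$. By Lemma (4.1), there are $O(n\log N)$ iterations.

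When the test succeeds, Farkas' lemma puts $c$ in the cone of the normals in $\mathcal S$. Linear programming gives $n$ independent ones whose cone contains $c$. By Chapter 1, the same cone contains the unperturbed objective. All these inequalities are tight at $x^*$, so the multipliers form the required dual solution.

(ii) We return to the origin $a_0=0$. One call of the strong optimization oracle answers a polyhedral separation query $x$ for $P^*$. Indeed, perturb $x$ as in Chapter 1, so that the answer is a vertex $p/q$ maximizing the objective $x$. Then either $x\in P^*$, or $x$ violates the valid inequality $p^Tx\le q$.

Let $y\ne0$, and apply (i) to $P^*$ with objective $y$. Let $t>0$ be the maximum. If $t>1$, the optimum vertex of $P^*$ is a facet of $P$ violated by $y$.

Otherwise the dual solution writes $y$ as a nonnegative combination of vertices of $P$, of total weight $t$. In the same way write $-y$ as such a combination, of total weight $t'>0$. With $s=(1-t)/(t+t')$, the identity $y=(1+s)y+s(-y)$ gives a convex combination.

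To represent $0$, add the combinations for any nonzero vector and its negative, and normalize. Finally, linear algebra reduces the number of vertices to $n+1$. ∎

## 5. Weak oracles

Put $\delta=N^{-35}$. We first bring the weak separation oracle into a convenient form. Given $y$ with $\|y\|\le N$, round $y$ with error at most $\varepsilon=\delta/N^2$, and call the oracle with accuracy $\varepsilon$. If a vector is returned, scale it to a norm between $0.6$ and $0.9$, and round it with error at most $\varepsilon$.

The result either asserts $d(y,P)\le\delta$, or is a vector $g$, with $O(\log N)$ digits in each entry, such that

$$\tfrac12\le\|g\|\le1,\qquad g^Tx\le g^Ty+\delta\quad(x\in P). \tag{1}$$

Since $P\supseteq S(0,100/N)$, (1) implies $g^Ty\ge49/N$.

Write the facets of $P$ as $f^Tx\le1$, where $f=a/b$, and let $\gamma(x)=\max_ff^Tx$ be the gauge of $P$. It has Lipschitz constant at most $N/100$.

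The next lemma uses a random perturbation to reach a point where $\gamma$ is linear. This is the idea of the isolation lemma of Klivans and Spielman [2001]; compare also Lee, Sidford and Vempala [2018].

**(5.1) Lemma.** *Let $\|y\|\le N/10$ and $d(y,P)>\eta$. With $O(\log N)$ calls one finds, with probability at least $1-N^{-3}$, a facet inequality violated by $y$.*

**Proof.** Since $y/\gamma(y)\in P$, we have $\gamma(y)\ge1+100\eta/N$. Put $s=N^{-23}$ and $y'=y+\xi$, where the $\xi_i$ are independent and uniform in $\{s,2s,\dots,N^5s\}$. Then $\|\xi\|\le N^{-17}$. So a facet $f$ with $f^Ty'=\gamma(y')$ satisfies $f^Ty>1$. We shall find such an $f$.

On a line parallel to the $i$-th axis, the slopes of $\gamma$ have the form $a_i/b$. So $\gamma$ has at most $3T^2$ breakpoints on the line. Each breakpoint is at distance less than $s$ from at most two of the choices for $y'_i$. Hence, with probability at least $1-6nT^2/N^5\ge1-N^{-3}$, the function $\gamma$ is affine on all $n$ segments $y'+[-s,s]e_i$. Assume this.

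On each segment, $\gamma(x)-f^Tx$ is affine and nonnegative, and it vanishes at the midpoint. So it vanishes on the segments, and by convexity on their convex hull. Put $y_0=y'/\gamma(y')$. By homogeneity, $P$ contains the disc of radius $N^{-26}$ about $y_0$ in the hyperplane $f^Tx=1$.

Now bisect the segment from $0$ to $y'$. Keep one endpoint within $\delta$ of $P$, and at the other endpoint keep an answer of the form (1). Such an answer is forced at $y'$. After $O(\log N)$ calls we have a point $y_1=ty_0$ with $d(y_1,P)\le2\delta$, and a vector $g$ satisfying (1) for $y_1$.

Here $t=\gamma(y_1)\le1+N\delta$, and hence $g^Ty_0\ge48/N$. Taking $x=y_0$ in (1) gives $t\ge1-N\delta$. So $\|y_1-y_0\|\le N^2\delta/100$, and $g^Tx\le g^Ty_0+N^2\delta$ on $P$.

Write $g=\alpha f+g'$ with $g'\perp f$. The last inequality, applied on the disc, gives $\|g'\|\le N^{28}\delta$. Since $f^Ty_0=1$, it follows that $|g^Ty_1-\alpha|\le N^{29}\delta$. Therefore

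$$\left\|\frac{g}{g^Ty_1}-f\right\|\le N^{31}\delta<\frac1{2T^2}.$$

The entries of $f$ have denominators at most $T$, so continued fractions recover them. ∎

Using this lemma in every step would lose a factor $\log N$. We avoid the loss by choosing the query point at random, so that every facet we compute passes through $x^*$.

**Proof of Theorem (1.1).** (i) We run the search of Chapter 2. Write $E=z+B\,S(0,1)$, where $B$ has $d=\dim A$ columns. Let $\zeta$ be uniform in the cube $[-\frac1{10n},\frac1{10n}]^d$, and put $\bar p=z+B\zeta$.

The algorithm uses $p=z+B\zeta'$, where $\zeta'$ is the centre of the cell containing $\zeta$ in a dyadic subdivision of the cube. We take the subdivision so fine that $\|p-\bar p\|\le\delta$. Thus $O(\log N)$ random bits for each coordinate suffice, and $p\in z+\frac1{10}(E-z)$. Call the oracle at $y=(1-\kappa)p$.

*Case 1: a vector $g$ is returned.* Then $g^Tp\ge g^Ty+\kappa g^Ty\ge g^Ty+49\rho$. Let $\beta$ be a multiple of $\rho$ in $[g^Ty+2\rho,\ g^Ty+3\rho]$. By (1), the half-space $g^Tx\le\beta$ contains $S(x^*,\rho)$. It does not contain $p$. So $w(g)>0$ and $\beta<g^Tz+w(g)/10$. Use this half-space as a cut.

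In the other two cases $d(y,P)\le\delta$. Hence $d(p,P)\le\eta$, and $\bar p$ lies in $K=(1+3\kappa)P$.

*Case 2: $w(u)>\omega$.* Make the objective cut of Lemma (3.2)(a).

*Case 3: $w(u)\le\omega$.* By Lemma (3.2)(b), we may apply Lemma (5.1) to $p+\theta u\in A$. The facet $f$ so obtained is not constant on $A$. Restrict to $f^Tx=1$.

We must show that in Case 3 the facet is very likely tight at $x^*$. Put $\nu=N^{-7}$ and $p^\circ=\bar p+\nu(\bar p-x^*)$. We know that $f^T\bar p\ge1-\theta N/50$. If the facet is not tight at $x^*$, then $f^Tx^*\le1-T^{-2}$, and so

$$f^Tp^\circ\ge1-\frac{\theta N}{25}+\frac{\nu}{T^2}>1+3\kappa .$$

A wrong restriction therefore implies that $\bar p\in K$ and $p^\circ\notin K$.

Since $K$ is convex and contains $x^*$, the event $p^\circ\in K$ implies $\bar p\in K$. So, given the history of the search, the probability that $\bar p\in K$ and $p^\circ\notin K$ equals $\Pr(\bar p\in K)-\Pr(p^\circ\in K)$. This is at most the total variation distance between $\bar p$ and $p^\circ$.

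By Lemma (2.2)(a), $x^*=z+B\zeta^*$ with $\|\zeta^*\|\le2n$. Thus $p^\circ$ corresponds to $(1+\nu)\zeta-\nu\zeta^*$. In each coordinate, an interval of length $1/(5n)$ is stretched by the factor $1+\nu$ and shifted by at most $2n\nu$. Hence the total variation distance is at most
$$n\nu(1+10n^2)\le N^{-4}/2 .$$

Until the first error, there are at most $N^3$ steps and at most $n$ uses of Lemma (5.1). So the probability of any error is at most $1/(2N)+nN^{-3}\le1/N$.

Without an error, the search ends at $x^*$. It makes one call in each step and $O(\log N)$ further calls in each of the $n$ restrictions, which is $O(n\log N)$ in all. We stop with failure if this budget is exceeded or a step cannot be carried out as described.

(ii) As in Lemma 3.2 of Grötschel, Lovász and Schrijver [1981], one weak optimization call for $P$ answers a weak separation query for $P^*$. Let the query be $y'$, where $\|y'\|\le2N$. Let $x$ be the oracle's answer for objective $y'$ and accuracy $\varepsilon$.

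If $y'^Tx\le1$, then $y'/(1+\varepsilon)\in P^*$, so $d(y',P^*)\le N\varepsilon$. Otherwise $g=2Nx$ has norm at least 1, and $g^Tv\le g^Ty'+N^2\varepsilon$ for all $v\in P^*$. So the accuracy deteriorates by at most a factor $N^2$.

By (i) we can now find a vertex $a/b$ of $P^*$ maximizing the objective $y$. If $a^Ty\le b$, then $y\in P$. Otherwise $a^Tx\le b$ is a violated facet inequality. ∎

## 6. Combinatorial consequences and a lower bound

Consider the following polytopes, each in its own dimension $n$:

- the matching polytope of a loopless graph with $n$ edges and no isolated vertices;
- the common independent set polytope of two loopless matroids on $n$ elements;
- the vertex packing polytope of a perfect graph on $n$ vertices.

Their usual descriptions have 0–1 left-hand sides and integral right-hand sides at most $n$; see Grötschel, Lovász and Schrijver [1981, Chapters 4 and 6]. The point $(1,\dots,1)/(n+1)$ is interior. So each has height $n+1$, and Theorem (1.2) gives the following.

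**(6.1) Corollary.** *For each of these polytopes, $O(n\log n)$ calls of any maximum-weight algorithm suffice to decompose a given rational point of the polytope into vertices. Likewise, $O(n\log n)$ calls of a routine that finds a violated inequality of the usual description suffice to find optimum primal and fractional dual solutions for arbitrary rational weights.*

The original equivalence requires weak algorithms that are polynomial in $\log(1/\varepsilon)$. For small height this is unnecessary.

**(6.2) Corollary.** *Consider a class of polytopes, each given with $a_0$ and with a height polynomial in $n$. Suppose that one of the two weak problems can be solved in time polynomial in the input length and $1/\varepsilon$. Then both exact optimization and exact separation can be solved in randomized polynomial time.*

**Proof.** Theorem (1.1) solves one exact problem. Its correct output is determined by the perturbed objective, so majority voting makes the error probability exponentially small. Theorem (1.2) then solves the other problem. ∎

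The facets cannot be left out of the definition of height in Theorem (1.1), unless NP $\subseteq$ BPP. Knapsack polytopes have 0–1 vertices, and dynamic programming handles objectives that are integral and polynomially bounded. Yet exact optimization over them is NP-hard, and hence so is exact separation.

Finally, for $T\ge n$ the number of calls in part (i) of both theorems is optimal up to a factor $O(\log n)$.

**(6.3) Proposition.** *Suppose that an algorithm finds an optimum vertex of every polytope of height $T$ with probability at least $2/3$, using a weak or a polyhedral separation oracle. Then in the worst case it makes at least $(n\ln T-1)/\ln(2n+1)$ calls.*

**Proof.** Take $c=(1,\dots,1)^T$ and the $T^n$ boxes $\prod_i[-1,k_i]$ with $k_i\in\{1,\dots,T\}$. Their optimum vertices are distinct. For a query $y$ outside the box, the oracle picks the first coordinate $i$ that is out of range. It returns $-x_i\le1$ or $x_i\le\min\{T,\lceil y_i\rceil-1\}$, as appropriate. A weak oracle returns only the normal.

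Each query has at most $2n+1$ possible answers. With its random bits fixed, an algorithm making at most $q$ calls is therefore correct on at most $(2n+1)^q$ boxes. By averaging, $(2n+1)^q\ge\frac23T^n$. ∎

We do not know whether a polynomial algorithm can optimize over every full-dimensional 0–1 polytope with a nearly linear number of separation calls, whatever its facets.
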